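\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\grad}{\mathsf{grad}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Riemannian Bilevel Optimization}
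\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Li and Ma for RieBO, their deterministic algorithm for bilevel optimization on Riemannian manifolds. We measure the errors of both inner solvers at the current iterate, without reference to the exact lower level solution. The analysis then reduces to one scalar recursion and needs no comparison geometry. It gives the $\OO(\kappa^3/K)$ rate and all four oracle complexities for the unchanged algorithm, with no lower bound on the curvature and no hidden logarithmic factors.
\end{abstract}

\section{Introduction}

In hyperparameter selection and meta learning, one minimizes a function that depends on the solution of a second optimization problem. When the variables lie on complete Riemannian manifolds $\M$ and $\N$, the problem reads
\begin{equation}\label{problem}
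\min_{x\in\M}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\argmin_{y\in\N}g(x,y).
\end{equation}
Here $g(x,\cdot)$ is geodesically strongly convex with condition number $\kappa$, and $\Phi$ may be nonconvex.

A point $x$ is \emph{$\epsilon$-stationary} if $\|\grad\Phi(x)\|^2\le\epsilon$. The cost of finding one is described by four counts: the gradient evaluations $\mathrm{Gc}(f,\epsilon)$ and $\mathrm{Gc}(g,\epsilon)$, the Jacobian-vector products $\mathrm{JV}(g,\epsilon)$, and the Hessian-vector products $\mathrm{HV}(g,\epsilon)$. \citet{LM} proposed the algorithm RieBO for \eqref{problem}, and their Theorem~4.1 states that its four counts match the Euclidean ones; see Table~\ref{table}.\footnote{All numbering and all comments on that paper refer to its arXiv version of February 2024. We have not compared the later journal version.}

\begin{table}[ht]
\centering\small
\begin{tabular}{c||c|c|c}
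\hline
Analysis & \citet{LM} & \citet{Han}, CG variant & This paper\\
\hline\hline
$\mathrm{Gc}(f,\epsilon)$ and $\mathrm{JV}(g,\epsilon)$ & $\OO(\kappa^3\epsilon^{-1})$ & $\OO(\kappa^4\epsilon^{-1})$ & $\OO(\kappa^3\epsilon^{-1})$\\
$\mathrm{Gc}(g,\epsilon)$ & $\OO(\kappa^4\epsilon^{-1})^*$ & $\tilde\OO(\tau\kappa^6\epsilon^{-1})$ & $\OO(\kappa^4\epsilon^{-1})$\\
$\mathrm{HV}(g,\epsilon)$ & $\OO(\kappa^{3.5}\epsilon^{-1})^*$ & $\tilde\OO(\kappa^{4.5}\epsilon^{-1})$ & $\OO(\kappa^{3.5}\epsilon^{-1})$\\
\hline
bound on $\tau$ assumed & yes & yes & no\\
\hline
\end{tabular}
\caption{Complexities of Riemannian hypergradient descent with conjugate gradient (CG) steps. The constant $\tau$ bounds the distortion caused by curvature along the iterates, and $\tilde\OO$ hides logarithms. ($*$) As stated; the loop lengths chosen in the proof contain a further factor $\log\kappa$.}
\label{table}
\end{table}

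\subsection{Main results}

We prove this theorem anew, as Theorem~\ref{thm} below. An iteration of RieBO approximates $y^*(x^k)$ by a point $y^k$, approximates the solution $v(x^k,y^k)$ of a linear system by a vector $\hat v^k$, and forms from them a search direction $h^k$.

The original proof compares $y^k$ and $\hat v^k$ with the moving targets $y^*(x^k)$ and $v(x^k,y^*(x^k))$. This creates geodesic triangles, and curvature enters twice. A triangle comparison inequality is needed for the distance to $y^*(x^k)$. Vectors must also be transported around the triangles, which rotates them. Lemma~4.5 of \citet{LM} omits this rotation, while \citet{Han} account for it and lose a factor $\kappa$.

We follow instead the single quantity
\[
e_k=\frac{C}{\mu}\,\|\grad_y g(x^k,y^k)\|+\ell\,\|\hat v^k-v(x^k,y^k)\|,
\]
whose constants are defined in Section~\ref{sec:det}. Both vectors in it are tangent at $y^k$, so every estimate takes place along one geodesic. A few lines give
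\[
\|h^k-\grad\Phi(x^k)\|\le e_k,\qquad e_{k+1}\le\tfrac12e_k+\tfrac14\|h^k\|.
\]
With outer stepsize $\alpha$, it follows that $\Phi(x^k)+\alpha e_k^2$ decreases by at least $\frac\alpha2\|\grad\Phi(x^k)\|^2$ in each iteration. This replaces the coupled recursions and the sums over past gradients in Lemmas~4.4--4.6 of \citet{LM}.

The resulting bound does not depend on curvature, which answers the first open question of \citet{LM} in the deterministic case. One constant in their statement needs a correction that leaves its order unchanged (Remark~\ref{rem:L}). Their paper also has a separate theorem on a stochastic algorithm. We do not reprove it, and Section~\ref{sec:stoch} shows that it fails under its printed hypotheses.

\subsection{Related works}

\textbf{Bilevel optimization.} RieBO and its original analysis are modeled on the Euclidean work of \citet{Ji}. The Lipschitz estimates of Lemma~\ref{lem:lip} go back to \citet{GW}. Two further ingredients come from Euclidean analyses. \citet{AM} compare the output of the linear solver with the solution at the current point, and control two errors through a $2\times2$ recursion and an energy function. \citet{CSY} add a tracking error to $\Phi$ and absorb its drift into a negative term of the descent inequality. On manifolds, the closest analyses are those in Table~\ref{table}. \citet{Shi} study an adaptive method that runs the inner solvers to a prescribed residual. They split the hypergradient error as we do, but keep the curvature assumption.

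\textbf{Optimization on Riemannian manifolds.} The curvature-dependent analysis of gradient descent used in these Riemannian papers is due to \citet{ZS}. The idea of avoiding curvature by contracting the gradient norm is from \citet{Cai}. They treat strongly monotone games and need $\OO(\kappa^2)$ steps to gain a constant factor. In Lemma~\ref{lem:gd}, the symmetry of the Hessian reduces this to $\OO(\kappa)$. The polynomial bound for CG in Lemma~\ref{lem:cg} is classical; see \citet{Polyak}. Our contribution is to combine these ideas into one error measure that satisfies a closed recursion on the manifold.

\section{Preliminaries on Riemannian Geometry}

We use the standard notions of gradient, Hessian and exponential map; see \citet{Boumal}. We write $P_{x\to x'}$ for parallel transport along a minimizing geodesic. It is a linear isometry. The product $\M\times\N$ carries the product metric, and transport acts on its two factors separately.

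\begin{definition}[Lipschitz fields]
A vector field $X$ is $L$-Lipschitz if $\|X(x')-P_{x\to x'}X(x)\|\le L\dist(x,x')$ for all $x,x'$. For a field of linear maps, we transport both domain and range and use the operator norm.
\end{definition}

Any geodesic can be cut into uniquely minimizing pieces. Hence the same inequality holds for transport along any geodesic, with its length in place of the distance. If $\grad\phi$ is $L$-Lipschitz, integration along $s\mapsto\Exp_x(s\xi)$ therefore gives
\begin{equation}\label{descent}
\phi(\Exp_x\xi)\le\phi(x)+\langle\grad\phi(x),\xi\rangle+\tfrac L2\|\xi\|^2 .
\end{equation}

\begin{definition}[Strong convexity]
A $C^2$ function $\phi$ on a Hadamard manifold is geodesically $\mu$-strongly convex, where $\mu>0$, if its Hessian is at least $\mu I$ everywhere.
\end{definition}

Such a function has a unique minimizer $y^*$. Along the unit speed geodesic from $y^*$ to $y$, its derivative starts at $0$ and grows at rate at least $\mu$. Thus
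\begin{equation}\label{errorbound}
\dist(y,y^*)\le\|\grad\phi(y)\|/\mu .
\end{equation}

\section{The hypergradient on Riemannian manifolds}

Throughout, $f$ is $C^1$, $g$ is $C^2$, and $g(x,\cdot)$ is geodesically $\mu$-strongly convex. At $z=(x,y)$, let $H(z)$ be the Hessian of $g(x,\cdot)$, and let $J(z):=\D_y\grad_xg(z):\T_y\N\to\T_x\M$ be the cross-derivative. Since mixed partial derivatives commute, its adjoint is $J(z)^*=\D_x\grad_yg(z)$. Define
\begin{equation}\label{fields}
v(z):=H(z)^{-1}\grad_yf(z),\qquad u(z):=\grad_xf(z)-J(z)v(z),\qquad r(z):=\frac{\|\grad_yg(z)\|}{\mu}.
\end{equation}
We call $r$ the \emph{residual}. The next formula is known \citep{LM,Han}, and we include its proof.

\begin{proposition}\label{prop:hyper}
For every $x\in\M$, $\grad\Phi(x)=u(x,y^*(x))$.
\end{proposition}
\begin{proof}
As $H$ is invertible, the implicit function theorem applies to $\grad_yg(x,y^*(x))=0$. It shows that $y^*$ is $C^1$ and that $J^*+H\,\D y^*=0$. By the chain rule,
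$\grad\Phi=\grad_xf+(\D y^*)^*\grad_yf=\grad_xf-JH^{-1}\grad_yf$.
\end{proof}

\section{The Deterministic Algorithm and Its Convergence}\label{sec:det}

\begin{assumption}\label{a1}
$\M$ is complete, $\N$ is a Hadamard manifold, each $g(x,\cdot)$ is geodesically $\mu$-strongly convex, and $\Phi$ is bounded below.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
On $\M\times\N$, the function $f$ is $\ell_{f,0}$-Lipschitz, $\grad f$ is $\ell_{f,1}$-Lipschitz, $\grad g$ is $\ell_{g,1}$-Lipschitz, and $H$ and $J$ are $\ell_{g,2}$-Lipschitz. The four constants are positive.
\end{assumption}

These are Assumptions 4.1--4.4 of \citet{LM} without the lower curvature bound and without the conditions on $\tau$. The finiteness of $\inf\Phi$ is implicit there. Both assumptions are in force throughout this section.

Write $\ell:=\ell_{g,1}$ and $\kappa:=\ell/\mu$. The assumptions give
\[
\mu I\preceq H\preceq\ell I,\qquad\|J\|_{\mathrm{op}}\le\ell,\qquad\|\grad f\|\le\ell_{f,0},\qquad\|v\|\le\ell_{f,0}/\mu .
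\]
By \eqref{errorbound} and the Lipschitz continuity of $\grad g$,
\begin{equation}\label{res}
\dist(y,y^*(x))\le r(x,y),\qquad r(x',y)\le r(x,y)+\kappa\dist(x,x').
\end{equation}
We use three more constants:
\begin{equation}\label{constants}
A:=\ell_{f,1}+\frac{\ell_{f,0}\ell_{g,2}}{\mu},\qquad C:=(1+\kappa)A,\qquad L_\Phi:=\sqrt{1+\kappa^2}\,C .
\end{equation}

\begin{lemma}\label{lem:lip}
For all $z=(x,y)$ and $z'=(x',y')$,
\[
\ell\,\|v(z')-P_{y\to y'}v(z)\|\le C\dist(z,z'),\qquad\|u(z')-P_{x\to x'}u(z)\|\le C\dist(z,z').
\]
Moreover, $\grad\Phi$ is $L_\Phi$-Lipschitz.
\end{lemma}
\begin{proof}
Identify the tangent spaces at $z$ and $z'$ by $P_{z\to z'}$, mark values at $z'$ with a prime, and let $d=\dist(z,z')$. By \eqref{fields},
\begin{align*}
H'(v'-v)&=\big[\grad_yf(z')-\grad_yf(z)-(H'-H)v\big],\\
u'-u&=\big[\grad_xf(z')-\grad_xf(z)-(J'-J)v\big]-J'(v'-v).
\end{align*}
Each bracket has norm at most $Ad$. Hence $\ell\|v'-v\|\le\kappa Ad$ and $\|u'-u\|\le(1+\kappa)Ad$. Next, \eqref{res} gives $\dist(y^*(x),y^*(x'))\le r(x',y^*(x))\le\kappa\dist(x,x')$. The last claim now follows from Proposition~\ref{prop:hyper} and the bound on $u$.
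\end{proof}

Algorithm~\ref{alg} is the method of Li and Ma. We give the initial data of its two inner solvers the index $-1$.

\begin{algorithm}[ht]
\caption{RieBO \citep{LM}}\label{alg}
\SetKwInOut{Input}{input}
\Input{loop lengths $K,T,N$; stepsizes $\alpha,\beta$; $x^0\in\M$, $y^{-1}\in\N$, $\hat v^{-1}\in\T_{y^{-1}}\N$}
\For{$k=0,\dots,K-1$}{
Obtain $y^k$ from $y^{k-1}$ by $T$ steps $y\leftarrow\Exp_y(-\beta\,\grad_yg(x^k,y))$, and put $z^k=(x^k,y^k)$\;
Obtain $\hat v^k$ by $N$ steps of CG on $H(z^k)w=\grad_yf(z^k)$, started at $P_{y^{k-1}\to y^k}\hat v^{k-1}$\;
Put $h^k=\grad_xf(z^k)-J(z^k)\hat v^k$ and $x^{k+1}=\Exp_{x^k}(-\alpha h^k)$\;
}
\end{algorithm}

The initial data enter the bound through $\Delta:=\Phi(x^0)-\inf\Phi$ and
\[
R:=\max\Big\{\frac{2\ell_{f,0}}{\mu},\|\hat v^{-1}\|\Big\},\qquad B:=\ell_{f,0}+\ell R,\qquad m:=\Big\lceil\log_2\Big(1+\frac{C\,r(x^0,y^{-1})}{B}\Big)\Big\rceil .
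\]
As in \citet{LM}, asymptotic notation treats the four Lipschitz constants as fixed, and treats $\Delta$ and the initial errors as bounded. Of the initial errors we need only that $\dist(y^{-1},y^*(x^0))$ and $\mu\|\hat v^{-1}\|$ are bounded. Then $L_\Phi=\Theta(\kappa^3)$, $B=\Theta(\kappa)$ and $r(x^0,y^{-1})=\OO(\kappa)$, so $m=\OO(\log(2\kappa))$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let
\[
0<\beta\le\frac1\ell,\qquad0<\alpha\le\frac1{2L_\Phi},\qquad T\ge\frac2{\beta\mu},\qquad N\ge2\sqrt\kappa .
\]
Then for every $K\ge1$, the iterates of RieBO satisfy
\begin{equation}\label{main}
\frac1K\sum_{k=0}^{K-1}\|\grad\Phi(x^k)\|^2\le\frac1K\Big(\frac{2\Delta}{\alpha}+(3m+2)B^2\Big).
\end{equation}
For $\alpha=\Theta(1/L_\Phi)$, for instance $\alpha=1/(8L_\Phi)$, the right side is $\OO(L_\Phi/K)$. If also $\beta=1/\ell$, $T=\lceil2\kappa\rceil$ and $N=\lceil2\sqrt\kappa\rceil$, an $\epsilon$-stationary point is reached with
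\begin{itemize}
\item $\mathrm{Gc}(f,\epsilon)=\OO(\kappa^3\epsilon^{-1})$ and $\mathrm{Gc}(g,\epsilon)=\OO(\kappa^4\epsilon^{-1})$;
\item $\mathrm{JV}(g,\epsilon)=\OO(\kappa^3\epsilon^{-1})$ and $\mathrm{HV}(g,\epsilon)=\OO(\kappa^{3.5}\epsilon^{-1})$.
\end{itemize}
\end{theorem}

The proof uses three lemmas, all with the parameters of the theorem. The first two say that each inner solver divides its own error by four.

\begin{lemma}\label{lem:gd}
Fix $x$, and let $y_{t+1}=\Exp_{y_t}(-\beta\,\grad_yg(x,y_t))$. Then
\[
r(x,y_T)\le\tfrac14r(x,y_0),\qquad\dist(y_0,y_T)\le r(x,y_0).
\]
\end{lemma}
\begin{proof}
Let $w=\grad_yg(x,y_t)$ and $\gamma(s)=\Exp_{y_t}(-s\beta w)$. Let $P_s$ be transport along $\gamma$ from time $0$ to time $s$, so that $\dot\gamma(s)=-\beta P_sw$. Integrating the derivative of $P_s^{-1}\grad_yg(x,\gamma(s))$ gives
\[
P_1^{-1}\grad_yg(x,y_{t+1})=(I-\beta\bar H)w,\qquad\bar H:=\int_0^1P_s^{-1}H(x,\gamma(s))P_s\,ds .
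\]
The operator $\bar H$ is symmetric with spectrum in $[\mu,\ell]$. Hence $r(x,y_t)\le(1-\beta\mu)^tr(x,y_0)$ for all $t$, and $(1-\beta\mu)^T\le e^{-2}<\frac14$. The steps have lengths $\beta\mu\,r(x,y_t)$, which sum to at most $r(x,y_0)$.
\end{proof}

For CG we use only its standard optimality property \citep[Section~5.1]{NW}. On a system with symmetric positive definite operator $H$, the error $\delta_N$ after $N$ steps minimizes $\langle\delta,H\delta\rangle$ among the vectors $\delta=p(H)\delta_0$, where $p$ is a polynomial with $\deg p\le N$ and $p(0)=1$.

\begin{lemma}\label{lem:cg}
If $\mu I\preceq H\preceq\ell I$, then $\|\delta_N\|\le\frac{\sqrt\kappa}{2N+1}\|\delta_0\|\le\frac14\|\delta_0\|$.
\end{lemma}
\begin{proof}
The formula
\[
p(\ell\sin^2\theta)=\frac{\sin((2N+1)\theta)}{(2N+1)\sin\theta}=\frac{1+2\sum_{j=1}^N\cos(2j\theta)}{2N+1}
\]
defines a polynomial of degree $N$ with $p(0)=1$. It satisfies $\lambda p(\lambda)^2\le\ell/(2N+1)^2$ on $[0,\ell]$. Therefore $\mu\|\delta_N\|^2\le\langle\delta_N,H\delta_N\rangle\le\ell\|\delta_0\|^2/(2N+1)^2$.
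\end{proof}

The third lemma is the recursion announced in the introduction.

\begin{lemma}\label{lem:rec}
Let $e_k:=C\,r(z^k)+\ell\,\|\hat v^k-v(z^k)\|$. For all $k\ge0$,
\begin{equation}\label{rec}
\|h^k-\grad\Phi(x^k)\|\le e_k,\qquad e_{k+1}\le\tfrac12e_k+\tfrac14\|h^k\| .
\end{equation}
\end{lemma}
\begin{proof}
We have $\|h^k-u(z^k)\|\le\ell\|\hat v^k-v(z^k)\|$. Proposition~\ref{prop:hyper}, Lemma~\ref{lem:lip} and \eqref{res} give $\|u(z^k)-\grad\Phi(x^k)\|\le C\,r(z^k)$. Adding these proves the first inequality.

For the second, put $s=\alpha\|h^k\|$ and $\rho=r(z^k)+\sqrt{1+\kappa^2}\,s$. Since $\dist(x^k,x^{k+1})\le s$, the next gradient loop starts with residual $r(x^{k+1},y^k)\le r(z^k)+\kappa s$, by \eqref{res}. Lemma~\ref{lem:gd} then yields
\[
r(z^{k+1})\le\tfrac14\rho,\qquad\dist(z^k,z^{k+1})\le\sqrt{s^2+(r(z^k)+\kappa s)^2}\le\rho .
\]
By Lemmas~\ref{lem:cg} and~\ref{lem:lip},
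\[
\ell\|\hat v^{k+1}-v(z^{k+1})\|\le\tfrac\ell4\|P_{y^k\to y^{k+1}}\hat v^k-v(z^{k+1})\|\le\tfrac\ell4\|\hat v^k-v(z^k)\|+\tfrac14C\rho .
\]
Thus $e_{k+1}\le\frac\ell4\|\hat v^k-v(z^k)\|+\frac12C\rho\le\frac12(e_k+L_\Phi s)$, and $L_\Phi s\le\frac12\|h^k\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Descent.} We may let the algorithm run indefinitely. Apply \eqref{descent} to $\Phi$ with $\xi=-\alpha h^k$, and expand the inner product by $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. With $\alpha L_\Phi\le\frac12$ and the first inequality in \eqref{rec}, we get
\[
\Phi(x^{k+1})\le\Phi(x^k)-\tfrac\alpha2\|\grad\Phi(x^k)\|^2+\tfrac\alpha2e_k^2-\tfrac\alpha4\|h^k\|^2 .
\]
The second inequality in \eqref{rec} gives $\alpha e_{k+1}^2\le\frac\alpha2e_k^2+\frac\alpha8\|h^k\|^2$. Adding the two shows that $\Phi(x^k)+\alpha e_k^2$ decreases by at least $\frac\alpha2\|\grad\Phi(x^k)\|^2$ at step $k$. So for every $j\ge0$,
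\begin{equation}\label{tail}
\sum_{k\ge j}\|\grad\Phi(x^k)\|^2\le\frac2\alpha\big(\Phi(x^j)-\inf\Phi\big)+2e_j^2 .
\end{equation}

\emph{The initial error.} The case $j=0$ already gives a rate $1/K$, but $e_0^2$ may be of higher order than $\kappa^3$. We therefore take $j=m$. Since $\|v\|\le R/2$, Lemma~\ref{lem:cg} and induction give $\|\hat v^k-v(z^k)\|\le\frac14(R+\frac R2)$ and $\|\hat v^k\|\le R$ for all $k\ge0$. Hence $\|h^k\|\le B$, and likewise $\|\grad\Phi\|\le B$ on $\M$. Each step thus raises $\Phi$ by at most $\alpha B^2$. Moreover,
\[
e_k\le2^{-k-2}\,C\,r(x^0,y^{-1})+B/2 .
\]
This holds for $k=0$ by Lemma~\ref{lem:gd} and the bound just proved on $\|\hat v^0-v(z^0)\|$, and then for all $k$ by \eqref{rec}. In particular $e_m\le B$. By \eqref{tail}, the terms with $k\ge m$ sum to at most $2\Delta/\alpha+2mB^2+2B^2$. The first $m$ terms sum to at most $mB^2$. This proves \eqref{main}.

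\emph{Oracle counts.} We have $(3m+2)B^2=\OO(\kappa^2\log(2\kappa))=\OO(L_\Phi)$. So one of the first $K=\OO(\kappa^3\epsilon^{-1})$ iterates is $\epsilon$-stationary. An iteration uses one gradient of $f$, $T$ gradients of $g$, one Jacobian-vector product and at most $N+1$ Hessian-vector products.
\end{proof}

\begin{remark}[The constant $L_\Phi$]\label{rem:L}
The constant $L'$ printed in equation (4.4) of \citet{LM} is the expansion of $L_\Phi$ in \eqref{constants}, with the factor $\sqrt{1+\kappa^2}$ missing from two of the four terms. The leading term is the same. If $\mu\ell_{f,1}\le\ell_{f,0}\ell_{g,2}$, as holds for all large $\kappa$, then $L_\Phi\le4L'$. In that case Theorem~\ref{thm} covers the printed range $\alpha\le1/(8L')$ as it stands.

In general a correction is necessary. On $\RR\times\RR$, take $f=\sqrt{1+y^2}$ and $g=\frac\mu2y^2-xy$ with $\mu\le1$. We may choose $\ell_{f,0}=\ell_{f,1}=1$, $\ell=2$ and $\ell_{g,2}$ so small that $L'\le5/\mu$, whereas $\Phi''(0)=\mu^{-2}$. Let $\alpha=1/(8L')$, $q=(1-\beta\mu)^T\le\frac14$ and $\theta=\frac{1-q}{1+q}$. For small $\mu$, the equation $\sqrt{1+b^2}=\alpha\theta/(2\mu^2)$ has a solution $b>0$. Then $x^k=(-1)^k\mu b/\theta$, $y^k=(-1)^kb$ is a run of RieBO that never approaches stationarity.
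\end{remark}

\section{The Stochastic Algorithm and Its Hypotheses}\label{sec:stoch}

This section explains why we treat only the deterministic theorem; nothing above depends on it. The algorithm RieSBO of \citet{LM} uses independent samples $F(\cdot;\xi)$ and $G(\cdot;\zeta)$ in place of $f$ and $g$. It also replaces $\hat v^k$ by
\[
v_Q^k=\eta Q\prod_{i=1}^{Q'}\big(I-\eta H_yG(z^k;\zeta_i)\big)\,\grad_yF(z^k;\xi),\qquad Q'\text{ uniform on }\{0,\dots,Q-1\},
\]
where $H_yG$ is the sampled Hessian. Their Theorem~5.1 asserts a rate $\OO(\kappa^{2.5}/\sqrt K)$ for $\eta=1/\ell$, $\alpha=\kappa^{-5/2}K^{-1/2}$ and $Q$ of order $\kappa\log K$. Of the sampled derivatives it assumes only unbiasedness and bounded variance. Its proof chooses $Q$ so that $(1-1/\kappa)^{2Q}=\OO(K^{-1/2})$. For $\kappa=2$ and large $K$, this forces $Q\ge\frac13\log K$. Bounded variance does not control a product of that length.

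\begin{proposition}
Let $\M=\N=\RR$, let $\zeta$ be uniform on $[0,2\pi)$, and put
\[
F=f=\sqrt{1+x^2}+y-x,\qquad G=\tfrac12(y-x)^2+\sigma\cos(y+\zeta),\qquad\sigma=4e^7 .
\]
Assumptions~\ref{a1} and~\ref{a2} hold with $\mu=1$ and $\ell=2$, there is no curvature, and the sampled derivatives are unbiased with variance at most $\sigma^2$. With $\eta$ and $\alpha$ as above and $Q\ge\frac13\log K$, RieSBO satisfies
\[
\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\,\Phi'(x^k)^2\ge\frac1{12}.
\]
\end{proposition}
\begin{proof}
Here $g=\frac12(y-x)^2$, $y^*(x)=x$ and $\Phi(x)=\sqrt{1+x^2}$, and the hypotheses follow by differentiation. The outer update is
\[
x^{k+1}=x^k-\alpha\big(\Phi'(x^k)-1+v_Q^k\big),\qquad v_Q^k=\frac Q2\prod_{i=1}^{Q'}X_i,\qquad X_i=\frac{1+\sigma\cos(y^k+\zeta_i)}2 .
\]
Given the past, the $X_i$ are independent, with a common law that does not depend on $y^k$. The classical identity $\E\log|a+\cos\zeta|=-\log2$, valid for $|a|\le1$, gives $\E\log|X_i|=\log(\sigma/4)=7$.

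Let $K$ be large. By the law of large numbers, with probability at least $\frac13$ we have both $Q'\ge Q/2$ and $\sum_{i\le Q'}\log|X_i|\ge6Q'\ge\log K$. On this event $|v_Q^k|\ge K$, so $|x^{k+1}-x^k|\ge\alpha(K-2)\ge2$. One of the two points then has $|x|\ge1$, and hence $\Phi'(x)^2\ge\frac12$. Thus $\E[\Phi'(x^k)^2+\Phi'(x^{k+1})^2]\ge\frac16$. Summing over $0\le k\le K-2$ proves the claim.
\end{proof}

\section{Conclusion}

Measuring both inner errors at the current iterate reduces the analysis of RieBO to the recursion \eqref{rec}. This recovers the complexities stated by Li and Ma and removes their dependence on curvature. We leave open whether the stochastic complexities can also be obtained without curvature bounds, once the sampled Hessians are suitably restricted. Lemma~\ref{lem:gd} does not carry over directly, because the averaged Hessian $\bar H$ would depend on the noise in the step.

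\end{document}
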